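\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\col}{\operatorname{col}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Problem}{Problem}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{An Elementary Proof for Bearing-based Formation with Disturbance Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the bearing-based formation control laws of Cheng and Huang for double integrators under trigonometric polynomial disturbances with a known number of frequencies. As in their work, the graph is undirected, the leaders share a constant velocity, and the target is uniquely determined by the bearings and the leaders. We give a short, self-contained proof of their main theorem, which states that the adaptive law for unknown frequencies keeps the errors bounded and drives the formation error to zero. The internal model is solved in closed form, and the theorem then follows from one scalar identity by elementary calculus. The argument needs no Sylvester equation, matrix Lyapunov equation, Schur complement or invariance theorem. It also allows equality in their lower bound on the velocity gain, and an example shows that the constant in this bound cannot be reduced. Their theorem for known frequencies is recovered as well.
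\end{abstract}

\section{Introduction}

In bearing-based formation control, the desired shape is specified by the directions between neighboring agents, while a few leaders fix its position and scale. Zhao and Zelazo characterized when these data determine the formation \cite{zz16}, and designed control laws that tolerate constant input disturbances \cite{zz17}.

Cheng and Huang \cite{ch} extended the disturbance class to trigonometric polynomials by means of the canonical internal model \cite{nik,chen}. Their Theorem~1 treats known frequencies. Their main result, Theorem~2, treats unknown frequencies by adaptation. Its proof starts from a theorem on the nonsingular solution of a Sylvester equation, combines the solutions of two matrix Lyapunov equations with a weight chosen by a Schur complement, and ends with the LaSalle--Yoshizawa theorem.

More recently, He and Huang \cite{hh} and Harandi \cite{har} have rejected such disturbances in classes of nonlinear systems. Their controllers contain an additional observer or dynamic extension, so they differ from the one in \cite{ch}. Their analyses also use a Sylvester equation and a matrix Lyapunov equation, followed by Barbalat's lemma. We know of no proof of \cite[Theorem~2]{ch} other than the original one.

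In this paper, we prove that theorem, for the same control law and with no additional hypothesis, without any of these tools. The internal model is a stable linear filter driven by the disturbance alone, so its response can be written down. The rest of the closed loop is then a linear system with bounded coefficients and an integrable input, and one scalar identity suffices to analyze it. Since only the position error has to be dissipated, the gain condition $\kappa_v>1/\lambda_{\min}(B_{ff})$ of \cite{ch} may be replaced by $\kappa_v\geq 1/\lambda_{\min}(B_{ff})$.

The individual ingredients are known, and our contribution is the short argument assembled from them. The filter interpretation goes back to Nikiforov \cite{nik} and is explicit in \cite{hh,har}. The filter transient is treated as an integrable input of a linear system in the observer analysis of \cite[Theorem~3.1]{hh}, and inversion of the Sylvester solution is avoided for companion pairs in \cite{har}. Multiplication by a sum of position and velocity errors is familiar from Slotine and Li \cite{sl}. The energy that it produces here is the Lyapunov function of \cite{ch} with the internal model term deleted. Our last step combines, and reproves, Tao's convergence criterion \cite{tao} (see also \cite{fw}) and Landau's classical estimate of a first derivative.

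Section~\ref{sec2} sets up the problem, Section~\ref{sec3} contains the proofs, and Section~\ref{sec4} closes the paper.

\medskip
\noindent{\em Notation.} We write $\otimes$ for the Kronecker product, $\col$ for stacking of columns, $\jmath$ for the imaginary unit, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Positive definite matrices are symmetric. Boundedness and integrability refer to $[0,\infty)$.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Preliminaries}

Consider $n$ agents in $\RR^d$ with positions $p_i$ and velocities $v_i$, divided into leaders $\VV_l$ and followers $\VV_f$. They are the vertices of an undirected graph, in which $\mathcal N_i$ is the set of neighbors of $i$. The followers obey
\begin{align}\label{plant}
\dot p_i=v_i,\qquad \dot v_i=u_i+d_i,\qquad i\in\VV_f,
\end{align}
with control $u_i$ and disturbance $d_i$.

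The target formation $p_i^*(t)=p_i^*(0)+tv_c$ translates with a constant velocity $v_c$. For neighbors $i,j$, the desired bearing and its projector are the constants
\begin{align*}
g_{ij}^*=\frac{p_i^*-p_j^*}{\|p_i^*-p_j^*\|},\qquad
\Proj_{ij}=\Proj_{ji}=I_d-g_{ij}^*(g_{ij}^*)^T .
\end{align*}
The leaders satisfy $p_i(t)=p_i^*(t)$ for all $t\geq0$. Follower $i$ measures $v_i$ and the two signals
\begin{align*}
y_i=\sum_{j\in\mathcal N_i}\Proj_{ij}(p_i-p_j),\qquad
\dot y_i=\sum_{j\in\mathcal N_i}\Proj_{ij}(v_i-v_j).
\end{align*}

Let $B=B_{ff}$ be the follower block of the bearing Laplacian \cite{zz16}. It acts on $x=\col(x_i)_{i\in\VV_f}$ by
\begin{align*}
(Bx)_i=\sum_{j\in\mathcal N_i}\Proj_{ij}(x_i-x_j),
\end{align*}
where $x_j=0$ for $j\in\VV_l$. This matrix is symmetric, and
\begin{align}\label{psd}
x^TBx=\sum_{\text{edges }\{i,j\}}\|\Proj_{ij}(x_i-x_j)\|^2\geq0 .
\end{align}
Stack $y_i$, $p_i-p_i^*$ and $v_i-v_c$ over the followers to form $y$, $\tilde p_f$ and $\tilde v_f$. Since $\Proj_{ij}(p_i^*-p_j^*)=0$,
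\begin{align}\label{y}
y=B\tilde p_f,\quad \dot y=B\tilde v_f,\quad
\ddot y=B\col(u_i+d_i)_{i\in\VV_f}.
\end{align}

\subsection{Problem Formulation}

\begin{Problem}
For each follower, find a smooth dynamic feedback from $(v_i,y_i,\dot y_i)$ such that $\tilde p_f(t)\to0$ and $\tilde v_f(t)\to0$ as $t\to\infty$.
\end{Problem}

We use two of the assumptions of \cite{ch}.

\begin{Assumption}\label{a1}
The matrix $B$ is invertible.
\end{Assumption}

\begin{Assumption}\label{a2}
Each disturbance is a real signal of the form
\begin{align*}
d_i(t)=\sum_{\lambda\in\Sigma_i}c_{i\lambda}e^{\lambda t},\qquad
\Sigma_i=\{0,\pm\jmath\omega_{i1},\dots,\pm\jmath\omega_{ir_i}\},
\end{align*}
where $r_i$ is known, $\omega_{i1},\dots,\omega_{ir_i}$ are distinct and positive, and the vectors $c_{i\lambda}\in\CC^d$ are unknown and may vanish.
\end{Assumption}

\begin{Remark}
By \eqref{psd} and Assumption~\ref{a1}, $B$ is positive definite. Assumption~\ref{a2} describes the outputs of the neutrally stable exosystems of \cite{ch}. That paper also assumes that the agents do not collide. The control laws involve only the desired bearings and are defined everywhere, so we neither assume nor assert the absence of collisions.
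\end{Remark}

\section{Main Results}\label{sec3}

We first solve the internal model, and then treat known and unknown frequencies in turn.

\subsection{Canonical internal model}

For $i\in\VV_f$, put $m_i=2r_i+1$. Throughout, $(M_i,N_i)$ is an arbitrary controllable pair with $M_i\in\RR^{m_i\times m_i}$ Hurwitz and $N_i\in\RR^{m_i}$. The compensator of \cite{ch} is
\begin{subequations}\label{im}
\begin{align}
\dot\eta_i&=(M_i\otimes I_d)w_i+(N_i\otimes I_d)u_i,\\
w_i&=\eta_i-(N_i\otimes I_d)v_i .
\end{align}
\end{subequations}
For $\lambda\in\Sigma_i$, let $b_{i\lambda}=(\lambda I-M_i)^{-1}N_i$.

\begin{Lemma}\label{lem}
Let Assumption~\ref{a2} hold.

(i) Exactly one row vector $E_i$ satisfies
\begin{align}\label{E}
E_ib_{i\lambda}=1\qquad\text{for all }\lambda\in\Sigma_i,
\end{align}
and it is real.

(ii) Along \eqref{plant} and \eqref{im}, whatever the input $u_i$, the signal $w_i$ is a bounded function of time determined by $w_i(0)$ and $d_i$, and
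\begin{align*}
\delta_i:=d_i+(E_i\otimes I_d)w_i
\end{align*}
decays exponentially.
\end{Lemma}

\begin{Proof}
(i) Suppose that a complex row $F$ annihilates all $m_i$ vectors $b_{i\lambda}$. The rational function $F(zI-M_i)^{-1}N_i$ then has $m_i$ zeros and a numerator of degree less than $m_i$, so it vanishes identically. Its expansion at infinity is $\sum_{k\geq0}FM_i^kN_iz^{-k-1}$, so controllability gives $F=0$. Thus the square system \eqref{E} has a unique solution, which is real because its conjugate is also a solution.

(ii) The input cancels when $w_i$ is differentiated:
\begin{align*}
\dot w_i=(M_i\otimes I_d)w_i-(N_i\otimes I_d)d_i .
\end{align*}
Hence, for a constant vector $a_i$,
\begin{align*}
w_i(t)=(e^{M_it}\otimes I_d)a_i-\sum_{\lambda\in\Sigma_i}(b_{i\lambda}\otimes c_{i\lambda})e^{\lambda t}.
\end{align*}
This is bounded, and \eqref{E} gives $\delta_i(t)=(E_ie^{M_it}\otimes I_d)a_i$.
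\end{Proof}

\begin{Remark}\label{same}
The row $E_i$ is the one used in \cite{ch}, so the control laws below are exactly those of that paper. There it is defined as $\Psi_iT_i^{-1}$, where $\Psi_i=[1~0~\cdots~0]$, $\Phi_i$ is the companion matrix with spectrum $\Sigma_i$, and $T_i\Phi_i-M_iT_i=N_i\Psi_i$. Applying this equation to the eigenvector $z_\lambda=\col(1,\lambda,\dots,\lambda^{m_i-1})$ of $\Phi_i$ gives $T_iz_\lambda=b_{i\lambda}$. Therefore $\Psi_iT_i^{-1}b_{i\lambda}=\Psi_iz_\lambda=1$, which is \eqref{E}.
\end{Remark}

From now on, $\delta=\col(\delta_i)_{i\in\VV_f}$.

\subsection{The frequencies are known}

Here $E_i$ can be computed, and the control law consists of \eqref{im} and
\begin{align}\label{law1}
u_i=(E_i\otimes I_d)w_i-\kappa_py_i-\kappa_v\dot y_i .
\end{align}

\begin{Theorem}\label{th1}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $\kappa_p,\kappa_v>0$. Along every solution of \eqref{plant}, \eqref{im} and \eqref{law1}, the errors $\tilde p_f$ and $\tilde v_f$ decay exponentially.
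\end{Theorem}

\begin{Proof}
By \eqref{y}, $B^{-1}\ddot y+\kappa_v\dot y+\kappa_py=\delta$. In an eigenbasis of $B$, this splits into scalar second-order equations with positive coefficients and exponentially decaying inputs. So $y$ and $\dot y$ decay exponentially, and \eqref{y} gives the claim.
\end{Proof}

\subsection{The frequencies are unknown}

Now $E_i$ is unknown. As in \cite{ch}, take any known real rows $E_i^o,E_i^1,\dots,E_i^{k_i}$ such that
\begin{align}\label{par}
E_i=E_i^o+\sum_{j=1}^{k_i}\theta_i^jE_i^j
\end{align}
for some constant $\theta_i=\col(\theta_i^1,\dots,\theta_i^{k_i})\in\RR^{k_i}$. For instance, $E_i^o=0$ and the standard basis always qualify. Set
\begin{align*}
\rho_i=\big[(E_i^1\otimes I_d)w_i~~\cdots~~(E_i^{k_i}\otimes I_d)w_i\big].
\end{align*}
The adaptive law consists of \eqref{im} and
\begin{subequations}\label{law2}
\begin{align}
u_i&=(E_i^o\otimes I_d)w_i+\rho_i\hat\theta_i-\kappa_py_i-\kappa_v\dot y_i,\\
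\dot{\hat\theta}_i&=-\Lambda_i\rho_i^T(y_i+\dot y_i).
\end{align}
\end{subequations}

Let $\tilde\theta=\col(\theta_i-\hat\theta_i)_{i\in\VV_f}$, and let $\rho$ and $\Lambda$ be block diagonal with blocks $\rho_i$ and $\Lambda_i$. By \eqref{par}, $d_i+(E_i^o\otimes I_d)w_i=\delta_i-\rho_i\theta_i$. So \eqref{y} and \eqref{law2} give
\begin{subequations}\label{cl}
\begin{align}
B^{-1}\ddot y+\kappa_v\dot y+\kappa_py+\rho\tilde\theta&=\delta,\label{cla}\\
\dot{\tilde\theta}&=\Lambda\rho^T(y+\dot y).\label{clb}
\end{align}
\end{subequations}

\begin{Theorem}\label{th2}
Let Assumptions~\ref{a1} and~\ref{a2} and the parametrization \eqref{par} hold. Let each $\Lambda_i$ be positive definite, and let
\begin{align*}
\kappa_p>0,\qquad \kappa_v\lambda_{\min}(B)\geq1 .
\end{align*}
Then, for every initial condition, the solution of \eqref{plant}, \eqref{im} and \eqref{law2} exists for all $t\geq0$, the signals $\tilde p_f$, $\tilde v_f$, $\eta_i$, $\hat\theta_i$ are bounded, and
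\begin{align*}
\lim_{t\to\infty}\tilde p_f(t)=0,\qquad \lim_{t\to\infty}\tilde v_f(t)=0 .
\end{align*}
\end{Theorem}

\begin{Proof}
Fix the initial condition. By Lemma~\ref{lem}, $\rho$ and $\delta$ are then given bounded continuous functions of time, and $\|\delta\|$ is integrable. Thus \eqref{cl} is a linear system, and the solution exists for all $t\geq0$.

Put $s=y+\dot y$ and $D=\kappa_vI-B^{-1}$. The condition on $\kappa_v$ says that $D$ is positive semidefinite, and \eqref{cla} reads
\begin{align*}
B^{-1}\dot s+D\dot y+\kappa_py+\rho\tilde\theta=\delta .
\end{align*}
Take the inner product with $2s=2y+2\dot y$, and use $\rho^Ts=\Lambda^{-1}\dot{\tilde\theta}$ from \eqref{clb}. The result is
\begin{align}\label{id}
\dot V+2\kappa_p\|y\|^2+2\dot y^TD\dot y=2s^T\delta,
\end{align}
where
\begin{align*}
V=s^TB^{-1}s+y^T(\kappa_pI+D)y+\tilde\theta^T\Lambda^{-1}\tilde\theta .
\end{align*}
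With $c=\|B\|^{1/2}$ we have $2\|s\|\leq2c\sqrt V\leq c(1+V)$, so
\begin{align}\label{ineq}
\dot V+2\kappa_p\|y\|^2\leq c\|\delta\|(1+V).
\end{align}
Hence $\ln(1+V)$ increases by at most $c\int_0^\infty\|\delta\|\,dt$, and $V$ is bounded. Integrating \eqref{ineq} now shows that $\|y\|^2$ is integrable. The three matrices in $V$ are positive definite, so $s$, $y$ and $\tilde\theta$ are bounded. So are $\dot y=s-y$ and, by \eqref{cla}, $\ddot y$.

The derivative of $\|y\|^3$ is at most $3\|y\|^2\|\dot y\|$ in absolute value, and is therefore integrable. So $\|y\|$ has a limit, which is zero because $\|y\|^2$ is integrable. For every $h>0$, Taylor's formula gives
\begin{align*}
\|\dot y(t)\|\leq\frac{\|y(t+h)-y(t)\|}{h}+\frac h2\sup_{\tau\geq0}\|\ddot y(\tau)\| .
\end{align*}
Letting $t\to\infty$ and then $h\to0$ yields $\dot y\to0$. All the claims now follow from $\tilde p_f=B^{-1}y$, $\tilde v_f=B^{-1}\dot y$ and $\eta_i=w_i+(N_i\otimes I_d)v_i$.
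\end{Proof}

\begin{Remark}
Theorem~\ref{th2} contains \cite[Theorem~2]{ch}. The latter states boundedness in the coordinates $(\tilde p_f,\tilde v_f,\xi_i,\tilde\theta)$, where, with $T_i$ as in Remark~\ref{same},
\begin{align*}
\xi_i=w_i+(T_i\otimes I_d)\col(d_i,\dot d_i,\dots,d_i^{(m_i-1)}).
\end{align*}
Both terms on the right are bounded.

In \cite{ch}, the $\xi_i$ are included in the Lyapunov function, and their cross term with the formation error must be dominated by a negative definite quadratic form. This is what calls for the second Lyapunov equation, the large weight, the Schur complement and the strict gain inequality. In \eqref{id}, the cross term is simply integrated and the term $\dot y^TD\dot y$ is discarded.
\end{Remark}

\begin{Remark}
The constant $1$ in the gain condition of Theorem~\ref{th2} cannot be replaced by a smaller one. Take one follower in the plane, joined to two leaders along orthogonal desired bearings, so that $B=I_2$. Given $0<\kappa_v<1$, choose $\kappa_p=4(1-\kappa_v)$, $\Lambda_i=2\kappa_vI_2$, $\Sigma_i=\{0,\pm\jmath\}$, and
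\begin{align*}
M_i=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix},\qquad
N_i=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\end{align*}
Then $E_i=[1~2~3]$, and \eqref{par} holds with $E_i^o=[1~0~0]$, $E_i^1=[0~1~0]$ and $E_i^2=[0~0~1]$.

Now identify $\RR^2$ with $\CC$. For the disturbance $d_i=1+(2-2\jmath)e^{\jmath t}$, the filter has the solution
\begin{align*}
w_i=\col(e^{\jmath t}-1,\ \jmath e^{\jmath t},\ -e^{\jmath t}).
\end{align*}
Along it, $\delta=0$, while $\rho$ and $\rho^T$ act as multiplication by $\jmath e^{\jmath t}$ and $-\jmath e^{-\jmath t}$, respectively. Substitution shows that
\begin{align*}
y=\varepsilon e^{2\jmath t},\qquad
\tilde\theta=-2\varepsilon\kappa_v(1+2\jmath)e^{\jmath t}
\end{align*}
solves \eqref{cl} for every $\varepsilon>0$. The follower circles its target forever, and for small $\varepsilon$ it does so without collision.
\end{Remark}

\section{Conclusion}\label{sec4}

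This paper has given elementary proofs of the two theorems of Cheng and Huang, for their control laws and under their assumptions on the formation and the disturbances. Once the internal model is solved in closed form, the case of known frequencies reduces to damped scalar oscillators, and the case of unknown frequencies reduces to the identity \eqref{id}. The latter also covers $\kappa_v\lambda_{\min}(B_{ff})=1$, below which convergence can fail.

\end{document}
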